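# The Price of Nonnegative Weights: Optimal Noise Accumulation for Signal-Preserving Smoothers

Claude

*Autonomous unpublished manuscript*

## 1 Numerical Illustration: Linear Contrast

In this section, we pose our question and work out one case. The MWPCR method of Zhu et al. (2017) smooths each image with a $p\times p$ matrix $W$ before extracting principal components. Their spatial smoothers are Markov transition matrices, and their supplementary document makes three demands on them.

- The class contrast $\boldsymbol\delta$ satisfies $W\boldsymbol\delta=\rho\boldsymbol\delta$, with $\rho$ typically near one (their Assumption (7)).
- The eigenvalues of $WW^T$ are at most one, and all but $m_w$ of them vanish in the limit (their Assumption (9)).
- The accumulated noise $\mathrm{tr}(WW^T)$ is small relative to $n\|W\boldsymbol\delta\|^2$ (their Assumption (A.1)).

We ask how far these demands are compatible. *How small can $\mathrm{tr}(WW^T)$ be for a Markov smoother that preserves the signal?* This trace is also one of the degrees of freedom of Buja et al. (1989). If negative weights were allowed, the projection onto $\mathrm{span}\{\mathbf 1,\boldsymbol\delta\}$ would preserve the signal exactly and have trace 2.

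Take a $20\times20\times10$ image whose contrast has $p=4{,}000$ equally spaced values with mean zero. At $\rho=1$, the only Markov smoother of norm one that preserves this contrast is the identity, with trace 4,000. For $\rho<1$, Theorem 1 gives bounds in terms of the path Laplacian $L$ with edge weights $j(p-j)/2$. This matrix maps polynomials of degree $k$ in $j$ to polynomials of degree at most $k$, multiplying the leading coefficient by $k(k+1)/2$. These numbers are therefore its eigenvalues, and we obtain the following table.

| $\rho$ | Lower bound for symmetric $W$ | $\dfrac{3\pi}{5\sqrt{5(1-\rho)}}$ | Trace attained by $W=\rho^{L}$ |
|---|---|---|---|
| 0.9 | 2.5 | 2.7 | 2.8 |
| 0.99 | 7.6 | 8.4 | 8.9 |
| 0.999 | 23.9 | 26.7 | 28.0 |

The third column is the leading term of the true minimum for large images. Our main result finds this term for any number $r$ of contrasts. It equals $(1-\rho)^{-r/2}$ times a constant given by a maximal affine surface area.

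## 2 Theoretical Properties of Signal-Preserving Smoothers

### 2.1 Setup

Let $\Theta$ be a $p\times r$ matrix whose columns are contrast images, and let $\theta_g\in\mathbb R^r$ be its row at voxel $g$. A problem with $r+1$ classes has $r$ contrasts. For $0<\rho\le1$, put $\varepsilon=1-\rho$ and define

$$\mathcal W(\Theta,\rho)=\{W:\ W_{gg'}\ge0,\ W\mathbf 1=\mathbf 1,\ \|W\|_{op}\le1,\ W\Theta=\rho\Theta\},$$

$$T(\Theta,\rho)=\min_{W\in\mathcal W(\Theta,\rho)}\mathrm{tr}(WW^T).\tag{1}$$

A Markov matrix has norm at most one exactly when it is doubly stochastic, because $\|W^T\mathbf 1-\mathbf 1\|^2=\|W^T\mathbf 1\|^2-p$. Hence $\rho<1$ forces $\mathbf 1^T\Theta=0$, while at $\rho=1$ centering changes nothing. We therefore assume that $\mathbf 1^T\Theta=0$. The class then contains $\rho I+\varepsilon\mathbf 1\mathbf 1^T/p$.

We write $|A|$ for the volume of a set, $A^\circ$ for its polar, and $\omega_r$ for the volume of the unit ball in $\mathbb R^r$. The notation $a\sim b$ means $a/b\to1$.

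### 2.2 Theory for a Fixed Image

For one contrast with values $\delta_1<\dots<\delta_p$, let $L$ be the Laplacian of the path $1,\dots,p$ with edge weights

$$c_j=\frac{\sum_{i>j}\delta_i}{\delta_{j+1}-\delta_j}>0,$$

and let $0=\lambda_0\le\dots\le\lambda_{p-1}$ be its eigenvalues.

**Theorem 1** *(a) For every $r$, $T(\Theta,1)$ is the number of distinct rows of $\Theta$.*

*(b) For $r=1$ and distinct values, every symmetric $W\in\mathcal W(\boldsymbol\delta,\rho)$ satisfies $W\succeq I-\varepsilon L$, and so $\mathrm{tr}(WW^T)\ge\sum_k(1-\varepsilon\lambda_k)_+^2$. The matrix $W=\rho^L$ belongs to $\mathcal W(\boldsymbol\delta,\rho)$ and has $\mathrm{tr}(WW^T)=\sum_k\rho^{2\lambda_k}$.*

Theorem 1 (a) says that exact preservation permits averaging only within level sets. Theorem 1 (b) says that one eigenvalue near one forces many others, and that a single heat kernel matches all these bounds to first order in $\varepsilon$. Its proof is the Cauchy–Schwarz argument of Cacoullos (1982), combined with an exchangeable-pair identity of Goldstein and Reinert (1997). A related phenomenon appears in Kwok et al. (2013), where a graph with few small Laplacian eigenvalues is shown to have a nearly piecewise constant second eigenvector.

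### 2.3 Theory for a Large Image

Let $\mu_p$ be the empirical distribution of $\theta_1,\dots,\theta_p$. We compare it with a distribution $\mu$ satisfying the following assumption.

**(C)** $\mu$ has mean zero, is supported on a convex body $K\subset\mathbb R^r$, and has a density $f$ that is continuous and positive on $K$.

No regularity of $\partial K$ is required. For a compactly supported distribution $\nu$, let $\Delta(\nu)$ be the Wasserstein-1 distance from $\nu$ to $\mu$, plus $\max_{x\in\mathrm{supp}\,\nu}\mathrm{dist}(x,K)$.

For a convex function $\varphi$ on the interior of $K$, let $D^2\varphi$ denote the density of the absolutely continuous part of its Hessian measure. Define

$$\mathcal A(\varphi)=\int_K\big(f^r\det D^2\varphi\big)^{\frac1{r+2}}dx,\qquad \mathcal E(\varphi)=\int_K x\cdot\nabla\varphi(x)\,f(x)\,dx .$$

The functional $\mathcal A$ is a weighted affine surface area of the graph of $\varphi$. Neither functional changes when an affine function is added to $\varphi$. Finally, set

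$$V(f)=\sup_{0<\mathcal E(\varphi)<\infty}\mathcal A(\varphi)^{\frac{r+2}2}\Big\{\frac r{\mathcal E(\varphi)}\Big\}^{\frac r2},\qquad e_r=\frac{2(r+2)}{\omega_r(r+4)^{(r+2)/2}},\qquad \gamma=2^{-r/2}e_rV(f).\tag{2}$$

**Theorem 2** *Under Assumption (C), we have $0<\gamma<\infty$, and the following statements hold.*

*(a) If $\rho\uparrow1$ and $\Delta(\mu_p)=o(\varepsilon^{r+1})$, then*

$$T(\Theta,\rho)\sim\gamma\,(1-\rho)^{-r/2}.\tag{3}$$

*(b) Fix $\rho<1$ and let $\Delta(\mu_p)\to0$. Suppose that $W\in\mathcal W(\Theta,\rho)$ and that the $(m+1)$-th largest eigenvalue of $WW^T$ tends to zero. Then $m\ge\{\gamma-o(1)\}\varepsilon^{-r/2}$, where $o(1)$ depends only on $f$ and $\varepsilon$ and vanishes as $\varepsilon\to0$.*

Theorem 2 answers our question. The exponent is set by the number of contrasts, and the dimension of the image plays no role. For two classes, in the regime of part (a), Assumption (A.1) of Zhu et al. (2017) can be met within $\mathcal W$ if and only if $n\|\boldsymbol\delta\|^2\sqrt{1-\rho}\to\infty$. Part (b) bounds their $m_w$ from below. The lower bounds cover nonsymmetric and nonlocal smoothers. The upper bound is an oracle statement, since the minimizer depends on $\Theta$. We do not treat unbounded limiting distributions.

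The closest earlier results concern one fixed measure of distortion. The Shannon (1959) lower bound uses only second moments. For the limiting distribution in Section 1, it gives $0.593\,\varepsilon^{-1/2}$, whereas (3) gives $0.843\,\varepsilon^{-1/2}$. The constant $e_r$ is the minimal squared $L^2$ norm of a density with identity covariance, a problem going back to Epanechnikov (1969). For fixed $\varphi$, functionals of the form $\mathcal A(\varphi)$ govern polyhedral approximation (Gruber, 1993) and Bregman quantization (Liu and Belkin, 2016). Jourdain and Pagès (2022) study quantizers that respect the convex order. The equation $W\Theta=\rho\Theta$ constrains the distortion for all convex $\varphi$ at once, including those that degenerate at $\partial K$. To our knowledge, neither the attainability of the rate on every convex body nor the constant in (3) was known.

The constant can be evaluated or sharply bounded in two cases.

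**Theorem 3** *(a) If $r=1$ and $F(x)=\int_x^\infty tf(t)\,dt$, then*

$$\gamma=\frac3{5\sqrt{10}}\int_K\sqrt{f(x)/F(x)}\,dx .$$

*(b) If $f$ is uniform on a convex body $K\subset\mathbb R^r$ with centroid zero, then*

$$V(f)\le\tfrac12(r+1)^{(r+2)/2}\omega_{r+1},$$

*with equality if and only if $K$ is an ellipsoid.*

Theorem 3 (a) gives the constant used in Section 1. Theorem 3 (b) is an affine isoperimetric inequality for convex functions with free boundary values. It says that, among uniformly spread signals, ellipsoidal ones are the most expensive to preserve. For example, three classes whose contrasts fill an ellipse have $T\sim2/\{3(1-\rho)\}$. The passage from the Blaschke–Santaló inequality to affine surface area through Hölder's inequality is classical; see Caglar et al. (2016) for functional versions. The dual integral in our proof also appears in Klartag (2018).

### 2.4 Estimation and Classification Accuracy

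Suppose that we observe $\hat\Theta=\Theta+\sigma_n\Xi$, where each column of $\Xi$ is $N(\mathbf 0,I_p)$. This is the form of whitened differences of class means. Put $S=\|\Theta\|_F^2/(r\sigma_n^2)$.

For $r=1$, we also consider a new image from $N(\pm\boldsymbol\delta/2,I_p)$. We classify it by the sign of its inner product with $W\hat{\boldsymbol\delta}$, and write $\mathrm{Err}(W)$ for the conditional error rate.

**Theorem 4** *Assume (C) and $S\to\infty$.*

*(a) If $\Delta(\mu_p)=o(S^{-2(r+1)/(r+4)})$, then*

$$\inf_{0<\rho\le1}\ \min_{W\in\mathcal W(\Theta,\rho)}\frac{E\|W\hat\Theta-\Theta\|_F^2}{\|\Theta\|_F^2}\sim\Big(1+\frac4r\Big)\Big(\frac{r\gamma}{4S}\Big)^{4/(r+4)}.$$

*(b) Let $r=1$, $\rho\uparrow1$, $\Delta(\mu_p)=o(\varepsilon^2)$, $\|\boldsymbol\delta\|\to d\in(0,\infty)$ and $\gamma/(S\sqrt\varepsilon)\to b\in[0,\infty]$. Then every deterministic sequence $W\in\mathcal W(\boldsymbol\delta,\rho)$ satisfies*

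$$\mathrm{Err}(W)\ge\Phi\Big(-\frac d{2\sqrt{1+b}}\Big)+o_p(1),$$

*where $\Phi$ is the standard normal distribution function. The minimizers in (1) give equality.*

The signed projection onto $\mathbf 1$ and the columns of $\Theta$ has relative risk $(r+1)/S$. Theorem 4 (a) shows that nonnegativity turns this parametric rate into the nonparametric rate $S^{-4/(r+4)}$, even when the smoother is chosen with full knowledge of the signal.

## 3 Proofs

Section 3.1 collects five lemmas, and Sections 3.2 to 3.5 prove the theorems. Constants $c,C>0$ depend only on $f$ and $K$ unless stated otherwise.

### 3.1 Lemmas

For compactly supported distributions, write $\alpha\preceq\beta$ if $\int\varphi\,d\alpha\le\int\varphi\,d\beta$ for all convex $\varphi$. By Strassen (1965), this holds exactly when there are $X\sim\alpha$ and $Y\sim\beta$ with $E(Y|X)=X$. We write $s\alpha$ for the law of $sX$.

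A *channel* for $\beta$ is a pair $(Z,Y)$ with $Y\sim\beta$. Its posterior mean is $M=E(Y|Z)$, and its cost is

$$\chi(Z;Y)=1+\chi^2(P_{ZY}\,\|\,P_Z\otimes P_Y)=E\int\Big(\frac{dP_{Y|Z}}{d\beta}\Big)^2d\beta .$$

We use two standard properties of the $\chi^2$ divergence. It is weakly lower semicontinuous in both arguments. It also obeys the data processing inequality, so that $\chi(Z';Y')\le\chi(Z;Y)$ for a Markov chain $Z',Z,Y,Y'$.

Let $\mathcal T(\alpha,\beta)$ be the infimum of the cost over channels for $\beta$ with $\alpha\preceq\mathrm{law}(M)$. It is unchanged when both distributions are dilated by the same factor.

**Lemma 1** *If $\alpha'\preceq\alpha$ and $\beta\preceq\beta'$, then $\mathcal T(\alpha',\beta')\le\mathcal T(\alpha,\beta)$. Moreover, $T(\Theta,\rho)=\mathcal T(\rho\mu_p,\mu_p)$.*

Proof of Lemma 1. Extend a channel for $\beta$ to a Markov chain $Z,Y,Y'$ with $Y'\sim\beta'$ and $E(Y'|Y)=Y$. This preserves the posterior mean and does not raise the cost, which proves the first claim.

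Given $W\in\mathcal W$, let $I$ be a uniform voxel and draw $I'$ from row $I$ of $W$. Then $\chi(I;I')=\mathrm{tr}(WW^T)$ and $E(\theta_{I'}|I)=\rho\theta_I$, so $\mathcal T\le T$.

Conversely, take a channel for $\mu_p$ with $\rho\mu_p\preceq\mathrm{law}(M)$. Strassen's theorem gives a Markov chain $X,Z,Y$ with $X\sim\mu_p$ and $E(Y|X)=\rho X$. Draw $I$ and $I'$ uniformly among the voxels with values $X$ and $Y$, respectively. The transition matrix from $I$ to $I'$ lies in $\mathcal W$, and its trace $\mathrm{tr}(WW^T)$ is at most $\chi(Z;Y)$. ∎

The second lemma lets us treat one convex function at a time.

**Lemma 2** *Suppose that, for each smooth convex $\varphi$ on $\mathbb R^r$, some channel for $\mu$ of cost at most $t$ satisfies $E\varphi(M)\ge E\varphi(\rho Y)$. Then $\mathcal T(\rho\mu,\mu)\le t$.*

Proof of Lemma 2. Let $\mathcal N$ be the set of laws of $M$ over channels of cost at most $t$. It is convex, because choosing between two channels by an independent coin that is included in $Z$ averages both the costs and the laws.

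It is also weakly compact. Indeed, we may replace $Z$ by $M$, and the conditions $Y\sim\mu$, $E(Y|M)=M$ and $\chi(M;Y)\le t$ define a closed set of laws on $K\times K$.

The minimax theorem (Fan, 1953) allows a maximum over a compact convex set to be exchanged with an infimum over a convex set, for a function that is affine in each variable and continuous in the compact one. Apply it to $(\nu,\varphi)\mapsto\int\varphi\,d\nu-E\varphi(\rho Y)$. We obtain one $\nu\in\mathcal N$ for which this function is nonnegative for all smooth convex $\varphi$. By mollification, $\rho\mu\preceq\nu$. ∎

Call a convex function *normalized* if $\varphi\ge0=\varphi(0)$. This can be arranged by subtracting an affine function. For normalized $\varphi$ on $\mathbb R^r$ and $Y\sim\mu$, the function $g(s)=E\varphi(sY)$ is convex and nondecreasing for $s>0$, and $sg'(s)=\mathcal E(\varphi(s\,\cdot))$.

**Lemma 3** *Let $\varphi$ be normalized.*

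*(a) We have $\int_K\|\nabla\varphi\|\le C\mathcal E(\varphi)$. Every subgradient at $x$ has norm at most $Ch^{-r}\int_{B(x,h)}\|\nabla\varphi\|$ whenever the ball $B(x,h)$ lies in the domain.*

*(b) For $1/2\le s<t\le1$, every subgradient at a point of $sK$ has norm at most $C(t-s)^{-r-1}\{g(t)-g(s)\}$.*

*(c) If $1/2\le s<1$, $\nu$ has mean zero and $\Delta(\nu)\le c(1-s)^{r+1}$, then $s\mu\preceq\nu$ and $s\nu\preceq\mu$.*

Proof of Lemma 3. Fix $a>0$ with $B(0,2a)\subset K$. Since $x\cdot\nabla\varphi\ge\varphi\ge0$, the sub-mean-value inequality gives $\sup_{B(0,a)}\varphi\le C\int_K\varphi\le C\mathcal E(\varphi)$. The supporting plane at $x$ gives

$$a\|\nabla\varphi(x)\|\le x\cdot\nabla\varphi(x)+\sup_{B(0,a)}\varphi,$$

and integration proves the first claim of (a). A convex function $\psi$ on $B(x,h)$ has Lipschitz constant at most $Ch^{-r-1}\int_{B(x,h)}|\psi|$ on $B(x,h/2)$ (Evans and Gariepy, 1992, Section 6.3). Apply this to $\varphi$ minus its mean, and use Poincaré's inequality, to get the second claim.

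For (b), put $u=(s+t)/2$. By (a), $\int_{uK}\|\nabla\varphi\|\le Cg'(u)\le C\{g(t)-g(s)\}/(t-s)$. Each point of $sK$ is the center of a ball of radius $c(t-s)$ in $uK$, so (a) applies again.

For (c), first replace $\varphi$ by the supremum of its supporting affine functions at points of $sK$. This lowers $\varphi$ and preserves $g(s)$. By (b), the new function is globally Lipschitz with constant $G\le C(1-s)^{-r-1}\{g(1)-g(s)\}$. Hence $\int\varphi\,d\nu\ge g(1)-G\Delta(\nu)\ge g(s)$, which proves $s\mu\preceq\nu$.

Next, both $s\nu$ and $s\mu$ are supported in $s'K$, where $s'=(1+s)/2$. Applying (b) to the pair $(s',1)$ gives $\int\varphi\,d(s\nu)\le g(s)+\{g(1)-g(s')\}\le g(1)$ for every normalized $\varphi$. Thus $s\nu\preceq\mu$. ∎

**Lemma 4** *The supremum in (2) may be restricted to functions that are smooth with positive definite Hessian near $K$. Moreover, $0<V(f)<\infty$.*

Proof of Lemma 4. Let $\varphi$ be normalized. For $s<1$, we have $\mathcal E(\varphi(s\,\cdot))\le\mathcal E(\varphi)$. A change of variables and Fatou's lemma give $\liminf_{s\uparrow1}\mathcal A(\varphi(s\,\cdot))\ge\mathcal A(\varphi)$.

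Now mollify $\varphi(s\,\cdot)$ and add a small multiple of $\|x\|^2$. On $K$, the gradients converge boundedly almost everywhere, and the Hessians converge almost everywhere to the absolutely continuous part. Another use of Fatou's lemma proves the first claim.

For a smooth function of this kind, Hölder's inequality and the substitution $\xi=\nabla\varphi(x)$ give

$$\mathcal A(\varphi)^{r+2}\le C\Big\{\int_K(1+\|\nabla\varphi\|)\Big\}^{r+1}\int_{\mathbb R^r}(1+\|\xi\|)^{-r-1}d\xi .$$

By Lemma 3 (a), this is bounded over normalized $\varphi$ with $\mathcal E(\varphi)=1$. Positivity follows by taking $\varphi=\|x\|^2$. ∎

The last lemma shows that a thin boundary layer is cheap to approximate. We use Mahler's inequality $|D||D^\circ|\ge4^r/(r!)^2$ for symmetric convex bodies, and the Rogers–Shephard bound $|D-D|\le4^r|D|$ for all convex bodies (Schneider, 2014). Since $(D\cap-D)^\circ\subset D^\circ-D^\circ$, they imply

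$$|D\cap-D|\,|D^\circ|\ge c\tag{4}$$

for every convex body $D$ with zero in its interior. The idea of playing a small primal volume against a large polar volume is taken from Arya et al. (2012).

**Lemma 5** *Let $\psi$ be normalized and convex on $\mathbb R^r$, let $0<w\le\mathrm{diam}\,K$, and let $N\ge1$ be an integer. Let $A\subset K$ be a measurable set on which $\mathrm{dist}(x,\partial K)\le w$ and $\|\nabla\psi\|\le G$. Then $A$ can be split into at most $2N+1$ cells $Q$, with affine functions $\ell_Q\le\psi$ on $K$, such that*

$$\sum_Q\int_Q(\psi-\ell_Q)\le CG|A|\big\{w^{1/r}N^{-2/r}+\exp(-cNw^{(r-1)/2})\big\}.$$

Proof of Lemma 5. Let $\psi_G$ be the supremum of the affine minorants of $\psi$ whose slopes have norm at most $G$. It is convex and $G$-Lipschitz, and it agrees with $\psi$ on $A$. Put $K^+=K+B(0,w)$. Let $U$ be the set of points of $K^+$ within $4w$ of $\partial K^+$, so that $|U|\le Cw$.

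We take the following $2N+1$ affine functions:

- the zero function;
- the tangents to $\psi_G$ at $N$ independent uniform points of $U$;
- for $N$ further independent slopes, uniform in $B(0,3G)$, the highest affine function of each slope that lies below $\psi_G$ on $K^+$.

Assign each point of $A$ to a function that is largest there, and let $\mathrm{err}(x)$ be the resulting error.

Fix $x\in A$ and $0<h\le Gw$. Write $\xi=\nabla\psi(x)$, and define

$$b(u)=\psi_G(x+u)-\psi(x)-\xi\cdot u\ge0,\qquad D=\{u:\ x+u\in K^+,\ b(u)\le h\}.$$

The set $D$ is a convex body containing $B(0,h/(2G))$. There are two ways to ensure $\mathrm{err}(x)\le h$.

First, let $\ell$ be tangent at $y=x+u$, where $u\in\frac12(D\cap-D)$. Then

$$\ell(x)=2\ell(y)-\ell(x+2u)\ge2\psi_G(y)-\psi_G(x+2u)\ge\psi(x)-h.$$

All such $y$ lie in $U$, because the distance to $\partial K^+$ is concave on $K^+$ and is at most $2w$ at $x$.

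Second, let the slope be $\xi+q$ with $q\in hD^\circ$. Such slopes lie in $B(0,3G)$. Whenever $x+u\in K^+$, convexity gives $u/\max\{1,b(u)/h\}\in D$, and hence $q\cdot u\le h+b(u)$. Thus the affine function with this slope and with value $\psi(x)-h$ at $x$ lies below $\psi_G$ on $K^+$.

By (4), the two single-draw success probabilities have product at least $c(h/G)^r/w$. Therefore

$$P\{\mathrm{err}(x)>h\}\le\exp\{-cN(h/G)^{r/2}w^{-1/2}\},\qquad 0<h\le Gw.$$

The zero function ensures that $\mathrm{err}(x)\le\psi(x)\le x\cdot\xi\le CG$. Integrating over $h$ and then over $x$ bounds the expected total error as claimed. ∎

### 3.2 Proof of Theorem 1

For (a), take $(I,I')$ as in Lemma 1. Since $E(\theta_{I'}|I)=\theta_I$ and both indices are uniform, we have $E\|\theta_{I'}-\theta_I\|^2=0$. So $W$ is block diagonal over the level sets of $\Theta$. Each block is stochastic and contributes at least one to $\mathrm{tr}(WW^T)$. Averaging within blocks attains this value.

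For (b), sum the identity $(I-W)\boldsymbol\delta=\varepsilon\boldsymbol\delta$ over the coordinates beyond $j$. By symmetry,

$$\sum_{i\le j<l}W_{il}(\delta_l-\delta_i)=\varepsilon\sum_{l>j}\delta_l .$$

For any $v\in\mathbb R^p$, the Cauchy–Schwarz inequality now gives

$$v^T(I-W)v=\sum_{i<l}W_{il}(v_l-v_i)^2\le\sum_{i<l}W_{il}(\delta_l-\delta_i)\sum_{i\le j<l}\frac{(v_{j+1}-v_j)^2}{\delta_{j+1}-\delta_j}=\varepsilon v^TLv .$$

The trace bound follows from the monotonicity of eigenvalues. Finally, direct calculation gives $L\boldsymbol\delta=\boldsymbol\delta$, and $\rho^L$ is symmetric and stochastic because $L$ is a graph Laplacian. ∎

### 3.3 Proof of Theorem 2

The main task is to show that

$$\varepsilon^{r/2}\,\mathcal T(\rho\mu,\mu)\to\gamma\qquad\text{as }\varepsilon\to0.\tag{5}$$

There are five steps:

- Step (I) proves the lower bound in (5).
- Step (II) reduces the upper bound to a convergent sequence of convex functions.
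- Step (III) partitions the boundary layer.
- Step (IV) constructs the channel.
- Step (V) returns to finite images.

**Step (I).** Fix a smooth $\varphi$ as in Lemma 4, and abbreviate $\mathcal A=\mathcal A(\varphi)$ and $\mathcal E=\mathcal E(\varphi)$. Put

$$J=(f^r\det D^2\varphi)^{1/(r+2)},\qquad B_\varphi(y,x)=\varphi(y)-\varphi(x)-\nabla\varphi(x)\cdot(y-x).$$

Consider channels of finite cost with $\rho\mu\preceq\mathrm{law}(M)$. They satisfy

$$EB_\varphi(Y,M)=E\varphi(Y)-E\varphi(M)\le E\varphi(Y)-E\varphi(\rho Y)\le\varepsilon\mathcal E.\tag{6}$$

They also satisfy $E\|Y-M\|^2\le(1-\rho^2)E\|Y\|^2$, so the law of $M$ tends weakly to $\mu$.

Let $k_Z$ be the Lebesgue density of $Y$ given $Z$, so that $\chi=E\int_Kk_Z^2/f$. For $k\ge0$ and real $v$, we have $k^2/f\ge2kv-fv_+^2$. We apply this with constants $\alpha,\beta>0$ and

$$v=\alpha\varepsilon^{-r/2}\Big\{\frac{J(M)}{f(M)}-\frac{2B_\varphi(y,M)}{\beta\varepsilon}\Big\}.$$

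This function is positive only when $\|y-M\|=O(\sqrt\varepsilon)$. Substituting $y=M+\sqrt\varepsilon u$ and expanding $B_\varphi$, we obtain, uniformly in $M\in K$,

$$\varepsilon^{r/2}\int_Kfv_+^2\,dy\le\alpha^2b_r\beta^{r/2}\frac{J(M)}{f(M)}+o(1),\qquad b_r=\int(1-\|u\|^2)_+^2du=\frac{8\omega_r}{(r+2)(r+4)}.$$

Since $E\{J(M)/f(M)\}\to\mathcal A$, it follows from (6) that

$$\liminf\varepsilon^{r/2}\chi\ge2\alpha(\mathcal A-2\mathcal E/\beta)-\alpha^2b_r\beta^{r/2}\mathcal A.$$

Take $\beta=2(r+4)\mathcal E/(r\mathcal A)$ and maximize over $\alpha$. The right side becomes $2^{-r/2}e_r\mathcal A^{(r+2)/2}(r/\mathcal E)^{r/2}$. The supremum over $\varphi$ is $\gamma$.

**Step (II).** Fix $t>\gamma$, and choose $\eta\in(0,1/4)$ so small that

$$2^{-r/2}e_r\{V(f)(1-3\eta)^{-r}+\eta\}+\eta<t.\tag{7}$$

Constants may now depend on $\eta$. Take any sequence $\varepsilon\to0$ and any smooth convex functions $\varphi=\varphi_\varepsilon$. By Lemma 2 and an argument by contradiction, it suffices to find, along a subsequence, channels of cost at most $t\varepsilon^{-r/2}$ with $E\varphi(M)\ge E\varphi(\rho Y)$.

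Normalize $\varphi$, and replace it by the supremum of its tangents at points of $\rho K$. This lowers $\varphi$ without changing it on $\rho K$. The new function is $G$-Lipschitz, where $G$ is the largest norm of these slopes. The case $G=0$ is trivial. Otherwise, Lemma 3 (b) gives

$$cG\varepsilon^{r+1}\le g(1-\varepsilon/2)-g(\rho)\le g(1)-g(\rho)\le CG\varepsilon.\tag{8}$$

Thus $\log\{g(s)-g(\rho)\}$ increases by at most $C\log(1/\varepsilon)$ on $[1-\eta\varepsilon,1]$. At some $s$ in this interval,

$$g'(s)\le C\varepsilon^{-1}\log(1/\varepsilon)\{g(s)-g(\rho)\}.$$

Multiply $\varphi$ by a constant so that $g(s)-g(\rho)=\varepsilon$. Put $\psi=\varphi(s\,\cdot)$ and $\rho'=\rho/s$. The last display, the convexity of $g$, and (8) respectively yield

$$\mathcal E(\psi)\le C\log(1/\varepsilon),\qquad\mathcal E(\psi(\rho'\cdot))\le\frac1{1-\eta},\qquad\|\nabla\psi\|\le C\varepsilon^{-r}.\tag{9}$$

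It is enough to construct a channel of cost at most $t\varepsilon^{-r/2}$ whose *gap* satisfies

$$E\psi(Y)-E\psi(M)\le\varepsilon,\tag{10}$$

because then $E\varphi(M)\ge E\psi(M)\ge g(s)-\varepsilon=g(\rho)$.

By (9) and Lemma 3 (a), a subsequence of $\psi$ converges locally uniformly in the interior of $K$ to a convex function $\psi_0$. The gradients converge almost everywhere, so Fatou's lemma gives $\mathcal E(\psi_0)\le1/(1-\eta)$. The Hessian measures converge to that of $\psi_0$, denoted by $\mathsf H$, against continuous functions with compact support in the interior of $K$.

**Step (III).** The set $K\setminus\rho'K$ lies within distance $C_0\varepsilon$ of $\partial K$. Fix a small $w>0$, put $w_j=2^{-j}w$, and let $j_*$ be the last index with $w_{j_*}\ge2C_0\varepsilon$. For $j<j_*$, let $L_j$ consist of the points of $K$ whose distance to $\partial K$ lies in $[w_{j+1},w_j)$. Let $L_{j_*}$ consist of those at distance less than $w_{j_*}$. We have

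$$\sup_{L_j}\|\nabla\psi\|\le Cw_j^{-r},\qquad\int_{L_j}\|\nabla\psi\|\le C\log(2/w_j).$$

For $j<j_*$, these bounds follow from Lemma 3 (a) and the middle bound in (9). For $j=j_*$, they follow from Lemma 3 (a) and the other two bounds in (9).

Split $L_j$ into $O(\log(2/w_j))$ sets according to the dyadic size of $\max(1,\|\nabla\psi\|)$. Apply Lemma 5 to each set with $N_j=\lceil w_j^{1/4}\varepsilon^{-r/2}\rceil$. Note that $N_jw_j^{(r-1)/2}\ge c\varepsilon^{-1/4}$, so the exponential terms contribute $o(\varepsilon)$ in total. The resulting partition satisfies

$$\#\{Q\}\le C\varepsilon^{-r/2}\sum_jw_j^{1/4}\log\frac2{w_j},\qquad\sum_Q\int_Q(\psi-\ell_Q)f\le C\varepsilon\sum_jw_j^{1/(2r)}\log\frac2{w_j}+o(\varepsilon).$$

Here $C$ does not depend on $w$. We fix $w$ so small that these bounds are at most $\eta\varepsilon^{-r/2}$ and $\eta\varepsilon+o(\varepsilon)$. Write $K_w=\{x\in K:\mathrm{dist}(x,\partial K)\ge w\}$ for the remaining region.

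**Step (IV).** Let $0\le\zeta\le1$ be continuous, equal to one on $K_w$, and supported on a compact subset $K'$ of the interior of $K$. We first find a continuous positive definite matrix field $\tau$ such that

$$\int_{K'}f\,\mathrm{tr}(\tau\,d\mathsf H)\le1-2\eta,\qquad\int_{K'}(\det\tau)^{-1/2}dx\le V(f)(1-3\eta)^{-r}+\eta.\tag{11}$$

For $\kappa>0$, define

$$H_\kappa=D^2\psi_0+\kappa I,\quad J_\kappa=(f^r\det H_\kappa)^{\frac1{r+2}},\quad\mathcal A_\kappa=\int_{K'}J_\kappa,\quad\tau_0=\frac{(1-3\eta)J_\kappa}{r\mathcal A_\kappa f}H_\kappa^{-1}.$$

Then

$$\int_{K'}f\,\mathrm{tr}(\tau_0D^2\psi_0)\le1-3\eta,\qquad\int_{K'}(\det\tau_0)^{-1/2}=\mathcal A_\kappa^{(r+2)/2}\Big(\frac r{1-3\eta}\Big)^{r/2}.$$

As $\kappa\downarrow0$, the last quantity has a limit at most $V(f)(1-3\eta)^{-r}$, by (2) and the bound on $\mathcal E(\psi_0)$. Fix a small $\kappa$.

Next, replace $\tau_0$ by $\tau_0+\kappa'I$ for a small $\kappa'>0$. Reset the field to $\kappa'I$ where $\|\tau_0\|$ exceeds a large threshold, and on a Lebesgue null set carrying the singular part of $\mathsf H$. It now satisfies (11) strictly and takes values in a compact convex set of positive definite matrices. Approximating it in $L^1(dx+d\,\mathrm{tr}\mathsf H)$ by continuous fields with values in that set proves (11).

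The density proportional to $(r+4-\|u\|^2)_+$ has identity covariance and squared $L^2$ norm $e_r$. Let $k^\tau$ be its linear image with covariance $\tau$, and set

$$k_x(y)=(2\varepsilon)^{-r/2}k^{\tau(x)}\{(y-x)/\sqrt{2\varepsilon}\}.$$

By uniform continuity, $\int\zeta(x)f(x)k_x(y)\,dx\to\zeta(y)f(y)$ uniformly in $y$. Since $f$ is bounded below, there are constants $a_\varepsilon\le1$ tending to one such that

$$f(y)=a_\varepsilon\int\zeta(x)f(x)k_x(y)\,dx+R(y),\qquad0\le R\le f,\qquad\sup_{K_w}R\to0.\tag{12}$$

The gradients of $\psi$ are uniformly bounded on $K_w$. Lemma 5, applied with layer width $\mathrm{diam}\,K$, therefore splits $K_w$ into $O(\varepsilon^{-r/2})$ cells with total error $O(\varepsilon)$. Together with Step (III), this partitions $K$. Writing $R=\sum_QR1_Q$ in (12) expresses $f$ as a mixture. Our channel takes $Z$ to be the label of the mixture component. Both the cost and the gap add over components.

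A cell $Q$ contributes at most $\sup_QR/f$ to the cost. It contributes at most $\int_Q(\psi-\ell_Q)R$ to the gap, because $\psi\ge\ell_Q$ at its posterior mean. Hence all the cells together contribute at most $\{\eta+o(1)\}\varepsilon^{-r/2}$ to the cost and $\{\eta+o(1)\}\varepsilon$ to the gap.

The components $k_x$ contribute at most

$$\{1+o(1)\}\,e_r(2\varepsilon)^{-r/2}\int_{K'}(\det\tau)^{-1/2}dx$$

to the cost. Their means are $x$, and $\psi$ is smooth on their supports for small $\varepsilon$. By Taylor's formula, their contribution to the gap is $a_\varepsilon\varepsilon\int\mathrm{tr}\{P_\varepsilon(z)D^2\psi(z)\}\,dz$, where

$$P_\varepsilon(z)=2\int_0^1(1-v)\int uu^T\,\zeta(x)f(x)k^{\tau(x)}(u)\,du\,dv,\qquad x=z-v\sqrt{2\varepsilon}\,u .$$

The fields $P_\varepsilon$ converge uniformly to $\zeta f\tau$ and are supported in a fixed compact subset of the interior of $K$. So this contribution, divided by $\varepsilon$, tends to $\int\zeta f\,\mathrm{tr}(\tau\,d\mathsf H)\le1-2\eta$.

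The total gap is at most $\{1-\eta+o(1)\}\varepsilon$, which gives (10). By (7) and (11), the total cost is eventually less than $t\varepsilon^{-r/2}$. This proves (5).

**Step (V).** For part (a), choose $s<1$ with $1-s=o(\varepsilon)$ and $\Delta(\mu_p)\le c(1-s)^{r+1}$. Lemmas 1 and 3 (c) give

$$\mathcal T(\rho s^2\mu,\mu)\le T(\Theta,\rho)\le\mathcal T(\rho s^{-2}\mu,\mu),$$

and (3) follows from (5).

For part (b), let $\varepsilon$ be small and put $s=1-\varepsilon^2$. Group the values $\theta_g$ into at most $N_h$ cells of diameter at most $h$, where $N_h$ does not depend on $p$. Let $P$ be the orthogonal projection that averages within groups. Then $WP$ is doubly stochastic, and

$$\|WP\|_F^2\le m+o(1)\qquad\text{as }p\to\infty,$$

because the left side is at most the sum of the $N_h$ largest eigenvalues of $WW^T$.

The empirical law $\nu$ of the rows of $\rho^{-1}WP\Theta$ has mean zero and satisfies $\Delta(\nu)\le\Delta(\mu_p)+2h/\rho$. For small $h$ and large $p$, Lemmas 1 and 3 (c) give

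$$\mathcal T(\rho s^2\mu,\mu)\le\mathcal T(\rho\nu,\mu_p)\le\|WP\|_F^2.$$

Thus $m\ge\mathcal T(\rho s^2\mu,\mu)$, and (5) completes the proof. ∎

### 3.4 Proof of Theorem 3

For (a), integration by parts gives $\mathcal E(\varphi)=\int\varphi''F$ when $\varphi\in C^2(K)$. By Hölder's inequality,

$$\mathcal A(\varphi)\le\mathcal E(\varphi)^{1/3}\Big(\int\sqrt{f/F}\Big)^{2/3},$$

so $V(f)\le\int\sqrt{f/F}$. Conversely, take $\varphi''=\min(N,f^{1/2}F^{-3/2})$. Then $\mathcal E(\varphi)\le\mathcal A(\varphi)$, and hence $V(f)\ge\mathcal A(\varphi)$. As $N\to\infty$, the last quantity increases to $\int\sqrt{f/F}$. Finally, $2^{-1/2}e_1=3/(5\sqrt{10})$.

For (b), the constant $f$ cancels in (2). Thus $V(f)^2$ is the supremum of $\{\int_K(\det D^2\psi)^{1/(r+2)}\}^{r+2}$ over the smooth functions of Lemma 4 with $\int_Kx\cdot\nabla\psi=r$.

Add a constant so that $\int_K\psi=-1$. Then add the linear function that minimizes $\int_K(\psi+\xi\cdot x)_-^2$ over $\xi$. A minimizer exists because zero is interior to $K$. Both normalizations are preserved because the centroid is zero, and now $\int_Kx\psi_-=0$. It follows that

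$$\mathcal B=\{(x,t):\ x\in K,\ |t|\le-\psi(x)\}$$

is a convex body in $\mathbb R^{r+1}$ with centroid zero and $|\mathcal B|=2\int_K\psi_-\ge2$.

Let $h(\xi)>0$ be the support function of $\mathcal B$ at $(\xi,1)$, and put $a(x)=x\cdot\nabla\psi(x)-\psi(x)$. Convexity, the normalizations, and integration along rays respectively give

$$a(x)\ge h(\nabla\psi(x)),\qquad\int_Ka=r+1,\qquad|\mathcal B^\circ|=\frac2{r+1}\int_{\mathbb R^r}h^{-r-1}.$$

The Blaschke–Santaló inequality states that a convex body in $\mathbb R^{r+1}$ with centroid zero satisfies $|\mathcal B||\mathcal B^\circ|\le\omega_{r+1}^2$, with equality only for ellipsoids (Schneider, 2014). Together with Hölder's inequality, it yields

$$\Big\{\int_K(\det D^2\psi)^{\frac1{r+2}}\Big\}^{r+2}\le\Big(\int_Ka\Big)^{r+1}\int_K\frac{\det D^2\psi}{a^{r+1}}\le\frac{(r+1)^{r+2}}2|\mathcal B^\circ|\le\frac{(r+1)^{r+2}}4\,\omega_{r+1}^2.\tag{13}$$

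This is the required bound.

On the unit ball, the function $\varphi=-\sqrt{1-\|x\|^2}$ has

$$\int(\det D^2\varphi)^{1/(r+2)}=\frac{(r+1)\omega_{r+1}}2,\qquad\int x\cdot\nabla\varphi=\frac{r\omega_{r+1}}2,$$

so it attains the bound. Since (2) is invariant under invertible linear maps, equality holds for every ellipsoid.

Conversely, suppose that equality holds for $K$, and take a maximizing sequence $\psi_n$ prepared as above. By (13), $|\mathcal B_n|\to2$ and $|\mathcal B_n||\mathcal B_n^\circ|\to\omega_{r+1}^2$. In particular, $\int_K(\psi_n)_+\to0$, and the sequence is bounded in $L^1(K)$. A subsequence therefore converges locally uniformly in the interior of $K$ to a convex function $\psi\le0$.

The tangents at zero bound the $\psi_n$ uniformly from below, so $\int_K\psi=-1$. By convexity, $\psi<0$ throughout the interior. The bodies $\mathcal B_n$ thus converge in volume, and hence in Hausdorff distance, to a convex body whose projection is $K$. This body has centroid zero and attains equality in the Blaschke–Santaló inequality. It is an ellipsoid, and so is $K$. ∎

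### 3.5 Proof of Theorem 4

For (a), the relative risk of $W\in\mathcal W(\Theta,\rho)$ equals $\varepsilon^2+\mathrm{tr}(WW^T)/S$. The function $\varepsilon^2+\gamma\varepsilon^{-r/2}/S$ is minimized at $\varepsilon_*=\{r\gamma/(4S)\}^{2/(r+4)}$, where it equals $(1+4/r)\varepsilon_*^2$.

For each fixed $N$, (3) holds uniformly over $\varepsilon\in[\varepsilon_*/N,N\varepsilon_*]$. When $N$ is large, the bias term excludes larger values of $\varepsilon$. The variance term excludes smaller values, because $T(\Theta,\rho)$ is nondecreasing in $\rho$ by Lemma 1.

For (b), write $\hat{\boldsymbol\delta}=\boldsymbol\delta+\sigma_n\boldsymbol\xi$ and $t=\mathrm{tr}(WW^T)$. Theorem 2 gives $t\to\infty$. Since $\|W\|_{op}\le1$, we have $\boldsymbol\delta^TW\boldsymbol\xi=O_p(1)$, while $\|W\boldsymbol\xi\|^2$ has mean $t$ and variance at most $2t$. Therefore

$$\mathrm{Err}(W)=\Phi\Big(-\frac{\boldsymbol\delta^TW\hat{\boldsymbol\delta}}{2\|W\hat{\boldsymbol\delta}\|}\Big)=\Phi\Big(-\frac d{2\sqrt{1+t/S}}\Big)+o_p(1).$$

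Finally, $t\ge T(\boldsymbol\delta,\rho)\sim\gamma\varepsilon^{-1/2}$, with equality for the minimizers. ∎

## References

Arya, S., da Fonseca, G. D., and Mount, D. M. (2012), "Polytope approximation and the Mahler volume," *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms*, 29–42.

Buja, A., Hastie, T., and Tibshirani, R. (1989), "Linear smoothers and additive models," *Ann. Statist.*, 17, 453–510.

Cacoullos, T. (1982), "On upper and lower bounds for the variance of a function of a random variable," *Ann. Probab.*, 10, 799–809.

Caglar, U., Fradelizi, M., Guédon, O., Lehec, J., Schütt, C., and Werner, E. M. (2016), "Functional versions of $L_p$-affine surface area and entropy inequalities," *Int. Math. Res. Not.*, 1223–1250.

Epanechnikov, V. A. (1969), "Non-parametric estimation of a multivariate probability density," *Theory Probab. Appl.*, 14, 153–158.

Evans, L. C. and Gariepy, R. F. (1992), *Measure Theory and Fine Properties of Functions*, CRC Press.

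Fan, K. (1953), "Minimax theorems," *Proc. Natl. Acad. Sci. USA*, 39, 42–47.

Goldstein, L. and Reinert, G. (1997), "Stein's method and the zero bias transformation with application to simple random sampling," *Ann. Appl. Probab.*, 7, 935–952.

Gruber, P. M. (1993), "Asymptotic estimates for best and stepwise approximation of convex bodies II," *Forum Math.*, 5, 521–538.

Jourdain, B. and Pagès, G. (2022), "Quantization and martingale couplings," *ALEA*, 19, 1–22.

Klartag, B. (2018), "Affine hemispheres of elliptic type," *St. Petersburg Math. J.*, 29, 107–138.

Kwok, T. C., Lau, L. C., Lee, Y. T., Oveis Gharan, S., and Trevisan, L. (2013), "Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap," *Proceedings of the ACM Symposium on Theory of Computing*, 11–20.

Liu, C. and Belkin, M. (2016), "Clustering with Bregman divergences: an asymptotic analysis," *Advances in Neural Information Processing Systems*, 29.

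Schneider, R. (2014), *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press.

Shannon, C. E. (1959), "Coding theorems for a discrete source with a fidelity criterion," *IRE National Convention Record*, Part 4, 142–163.

Strassen, V. (1965), "The existence of probability measures with given marginals," *Ann. Math. Statist.*, 36, 423–439.

Zhu, H., Shen, D., Peng, X., and Liu, L. Y. (2017), "MWPCR: Multiscale weighted principal component regression for high-dimensional prediction," with Supplementary Document, *J. Amer. Statist. Assoc.*, 112, 1009–1021.
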